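# SECOND-ORDER RISK AND THE CHOICE OF SCALE IN BAYESIAN QUANTILE REGRESSION UNDER A MIS-SPECIFIED ASYMMETRIC LAPLACE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

We ask which scale $\sigma$ in the Asymmetric Laplace Density (ALD) gives the most accurate posterior mean in Bayesian quantile regression. We expand the covariance and bias of the posterior mean to second order, uniformly over $n^{\eta-1}\le\sigma\le n^{1-\eta}$ for any fixed $\eta\in(0,1/2)$. We assume a bounded, non-degenerate, non-random design of fixed dimension and a normal or flat prior. The errors are independent, have some fractional moment, and have densities that are positive with one-sided derivatives at the quantile, all uniformly over the observations.

For i.i.d. errors the answer is governed by a number $\gamma$ measuring the corner of the true density. Let $\sigma_c$ be the scale that calibrates credible sets. The best scale in the above range converges to $\sigma_c/(2\gamma^2-1)$ if $\gamma>1/\sqrt2$, and diverges otherwise. It has order $n^{1/3}$ if $\gamma<1/\sqrt2$ and the leading bias coefficient stays away from zero. For i.i.d. log-concave errors, every fixed $\sigma<8\sigma_c$ eventually gives a smaller mean squared error matrix than the classical regression quantile, and the constant 8 is sharp.

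*Key words and phrases.* Asymmetric Laplace Density, leave-one-out, mis-specification, posterior mean, quantile regression, second-order efficiency.

## 1. Introduction

Let $Y_i=X_i^T\beta_0+Z_i$, where the $\tau$th quantile of $Z_i$ is zero. The regression quantile of Koenker and Bassett (1978) minimizes $\sum_i\rho_\tau(Y_i-X_i^T\beta)$, where $\rho_\tau(u)=u(\tau-I_{u<0})$. Its Bayesian counterpart, due to Yu and Moyeed (2001), multiplies a prior by the ALD working likelihood

$$\prod_{i=1}^n\frac{\tau(1-\tau)}{\sigma}\exp\Big\{-\frac{\rho_\tau(Y_i-X_i^T\beta)}{\sigma}\Big\}.\tag{1.1}$$

Sriram, Ramamoorthi and Ghosh (2011) proved that, for fixed $\sigma$, the posterior is consistent under a wide class of true distributions. They close with an empirical observation: the value of $\sigma$ can matter greatly to the Bayesian procedure, although it does not affect the classical one. This suggests two questions. Which $\sigma$ gives the most accurate Bayes estimate? Can that estimate, computed from a wrong likelihood, be more accurate than the regression quantile?

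First-order theory cannot decide, because for fixed $\sigma$ the two estimates have the same limit law (Chernozhukov and Hong, 2003). Later work has concentrated on the spread of the posterior. Sriram (2015) and Yang, Wang and He (2016) correct it by sandwich formulas. For i.i.d. errors with density $f$, the posterior and sampling covariances agree asymptotically at $\sigma_c=\tau(1-\tau)/f(0)$; see, for example, Proposition S2.1 of arXiv:2612.21191.

We answer both questions at second order. Let $\tilde\beta_\sigma$ be the posterior mean and put

$$R_n(\sigma)=nE(\tilde\beta_\sigma-\beta_0)(\tilde\beta_\sigma-\beta_0)^T.$$

For i.i.d. errors, define

$$\gamma=\frac{\tau(1-\tau)\{f'(0-)-f'(0+)\}}{f(0)^2},\qquad \varphi_\gamma(s)=\gamma\sqrt{2(1+s)}-\sqrt s .$$

Thus $\gamma=0$ for a smooth density and $\gamma=1$ for an ALD. Under the assumptions of Section 2, uniformly over $n^{\eta-1}\le\sigma\le n^{1-\eta}$,

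$$R_n(\sigma)=V+\sqrt{\frac{\sigma_c}{n}}\;\varphi_\gamma\Big(\frac{\sigma}{\sigma_c}\Big)J+\frac{\sigma^2}{n}bb^T+o\Big(\sqrt{\frac{1+\sigma}{n}}+\frac{\sigma^2}{n}\Big).\tag{1.2}$$

Here $V$ is the usual sandwich matrix, $J$ is an explicit positive definite matrix and $b$ is an explicit vector. At $\sigma=0$ the same formula gives the risk of the regression quantile. Our expansion for the posterior mean also covers heteroscedastic errors.

The gain comes from smoothing, and the closest earlier work is on smoothed quantiles. Falk (1984) and Sheather and Marron (1990) showed that kernel smoothing improves a sample quantile. Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021) obtained regression analogues for smooth densities, by expanding the mean squared error of an estimating equation or of an approximation to the estimator. The idea that the temperature of a quasi-posterior acts as a bandwidth appears, for cube-root problems, in Jun, Pinkse and Wan (2015). For the Laplace location model, see Chu and Hotelling (1955) on the variance of the median and Sugiura and Naing (1989) on improving it. For regression quantiles, Portnoy (2012) gives a normal approximation with error nearly $n^{-1/2}$, and Franguridi, Gafarov and Wüthrich (2020) study the second-order bias.

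These results do not give (1.2). For fixed $\sigma$ the effect has relative order $n^{-1/2}$. The squared remainder in the Bahadur representation has the same order, so the estimator cannot be replaced by its linearization. We compute its actual moments from an exact posterior score identity, together with the leave-one-out technique familiar from high-dimensional regression (El Karoui et al., 2013).

Section 2 contains the expansion, and Section 3 finds the best scale for several classes of true distributions. Section 4 extends the result to the regression quantile. Section 5 gives numerical values and Section 6 concludes.

## 2. Theoretical Results

Fix $\tau\in(0,1)$ and $p$. The covariates $X_i\in\mathbb R^p$ are non-random and include the intercept if there is one. The errors $Z_i$ are independent, with $F_i(z)=P(Z_i<z)$ and $F_i(0)=\tau$. Probabilities and expectations refer to the true distribution. We write $\operatorname{av}$ for $n^{-1}\sum_{i=1}^n$ and mostly suppress dependence on $n$. The first assumption concerns the design.

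**(A.1)** $|X_i|\le M$ for all $i$, and the smallest eigenvalue of $S=\operatorname{av}X_iX_i^T$ is bounded away from zero for large $n$.

A second-order result involves the slope of the true density. We allow a corner, so that the ALD itself is included.

**(A.2)** On a fixed interval $[-\delta,\delta]$, each $Z_i$ has a density satisfying

$$f_i(z)=a_i+d_iz-\tfrac12\kappa_i|z|+o(|z|)\qquad(z\to0)$$

uniformly in $i$. The sequences $a_i$, $1/a_i$, $d_i$ and $\kappa_i$ are bounded.

Thus $\kappa_i=f_i'(0-)-f_i'(0+)$. After reducing $\delta$, we have $|f_i(z)-a_i|\le C|z|$ on $[-\delta,\delta]$. The next assumption ensures a finite risk for large $n$. It allows Cauchy errors.

**(A.3)** $\sup_iE|Z_i|^\epsilon<\infty$ for some $\epsilon>0$.

**(A.4)** The prior density is proportional to $\exp\{-\frac12(\beta-m)^T\Lambda(\beta-m)\}$, with $m$ and the positive semidefinite matrix $\Lambda$ fixed. The flat prior, $\Lambda=0$, is allowed.

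Put $g=\Lambda(m-\beta_0)$ and define

$$D=\operatorname{av}a_iX_iX_i^T,\qquad V=\tau(1-\tau)D^{-1}SD^{-1},\qquad u_i=X_i^TD^{-1}X_i,\qquad v_i=X_i^TVX_i,$$

$$J=\frac1{\sqrt\pi}D^{-1}\big(\operatorname{av}a_i\sqrt{u_i}\,X_iX_i^T\big)D^{-1},\qquad K_\sigma=\frac1{\sqrt{2\pi}}D^{-1}\operatorname{av}\kappa_i\sqrt{v_i+\sigma u_i}\,X_iX_i^T,$$

$$b=D^{-1}\big(g-\tfrac12\operatorname{av}d_iu_iX_i\big),\qquad b_0=D^{-1}\operatorname{av}\big\{(\tfrac12-\tau)a_iu_i-\tfrac12d_iv_i\big\}X_i .$$

The eigenvalues of $J$ stay away from zero and infinity, because $\operatorname{av}|X_i^Te|^3\ge(e^TSe)^{3/2}$ for every vector $e$.

### 2.1 The posterior and the deletion of an observation

Fix $\eta\in(0,1/2)$ and let $\mathcal S_n=[n^{\eta-1},n^{1-\eta}]$. For use in Section 4, the lemmas also allow $\sigma=0$. Set

$$\ell=\log n,\qquad r=\sqrt{\frac{1+\sigma}{n}},\qquad h=\begin{cases}\sqrt{\sigma/n},&\sigma\in\mathcal S_n,\\ 1/n,&\sigma=0.\end{cases}$$

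Then $h\le r$ and $n^{-1/2}\le r\le2n^{-\eta/2}$. For $\sigma>0$ we also have $nh=\sigma/h\ge n^{\eta/2}$.

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $A\lesssim A'$ if, outside an event of negligible probability, $|A|\le\ell^CA'$ up to a negligible additive term. The positive constants $c,C$ may change from line to line. All estimates, including $o(\cdot)$ terms, are uniform in $\sigma\in\mathcal S_n\cup\{0\}$ and in the indices of the observations.

Write $\theta=\beta-\beta_0$ and

$$\psi_i(\theta)=\tau-I_{Z_i<X_i^T\theta},\qquad \xi_i(\theta)=F_i(X_i^T\theta)-I_{Z_i<X_i^T\theta},\qquad T=n^{-1/2}\sum_iX_i\psi_i(0).$$

Note that $E\xi_i(\theta)=0$ for each fixed $\theta$. For a set $\mathcal I$ of at most two indices, put

$$\Phi^{\mathcal I}(\theta)=\sum_{i\notin\mathcal I}\{\rho_\tau(Z_i-X_i^T\theta)-\rho_\tau(Z_i)\}-\sigma\big(g^T\theta-\tfrac12\theta^T\Lambda\theta\big).$$

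This function is convex, with subgradient

$$G^{\mathcal I}(\theta)=-\sum_{i\notin\mathcal I}X_i\psi_i(\theta)-\sigma(g-\Lambda\theta).$$

For $\sigma>0$, the posterior $\mu^{\mathcal I}$ without the observations in $\mathcal I$ has density proportional to $e^{-\Phi^{\mathcal I}/\sigma}$. For $\sigma=0$, let $\mu^{\mathcal I}$ be the point mass at the lexicographically smallest minimizer of $\Phi^{\mathcal I}$. We write $\langle\cdot\rangle^{\mathcal I}$ for integration against $\mu^{\mathcal I}$ and omit empty superscripts.

Let $\theta_*$ be the lexicographically smallest minimizer of $\Phi$, and put

$$B=\{\theta:|\theta-\theta_*|\le\ell^3h\},\qquad\nu=N(\theta_*,\sigma D^{-1}/n).$$

The oscillation of a function $\phi$ on $B$ is denoted by $\operatorname{osc}\phi$. The next three lemmas are proved in the appendix.

**Lemma 2.1.** *For each $q\ge1$ there is $C$ such that $E\langle|\theta|^q\rangle^{\mathcal I}+E|\theta_*|^q\le n^C$ for large $n$.*

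By the Cauchy–Schwarz inequality, events of negligible probability can therefore be ignored in all the expectations below.

**Lemma 2.2.**

*(a) $\theta_*-n^{-1/2}D^{-1}T\lesssim r^{3/2}$.*

*(b) Outside an event of negligible probability, $|\theta_*|\le\ell^2r$, all minimizers of $\Phi^{\mathcal I}$ lie in $B$, and $\int_{B^c}(1+|\theta|^2)\,d(\mu^{\mathcal I}+\nu)$ is negligible.*

*(c) If $\sigma>0$, then $\|\mu^{\mathcal I}-\nu\|_{TV}\lesssim n^{-c}$.*

*(d) The 2-Wasserstein distance between $\mu^{\mathcal I}$ and $\nu$ is $\lesssim n^{-c}r$. Given the data, let $\theta$ be drawn from either measure. Then the unconditional law of $\theta/r$ is at 2-Wasserstein distance $o(1)$ from that of $\theta^\circ/r$, where $\theta^\circ\sim N\big(0,(V+\sigma D^{-1})/n\big)$.*

**Lemma 2.3.** *Let $\phi$ be a function, possibly depending on the data, with $|\phi(\theta)|\le Cn(1+|\theta|)$.*

*(a) If $|\mathcal I|\le1$, then $\langle\phi\rangle^{\mathcal I}-\langle\phi\rangle^{\mathcal I\cup\{j\}}\lesssim(\operatorname{osc}\phi)/(nh)$.*

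*(b) If $\sigma>0$, then*

$$\langle\phi\rangle-\langle\phi\rangle^j+\sigma^{-1}\operatorname{Cov}_\nu\big(\phi,\rho_\tau(Z_j-X_j^T\theta)\big)\lesssim n^{-c}\,\frac{\operatorname{osc}\phi}{nh}.$$

### 2.2 Expansion of the covariance and bias

Define

$$q_i(z)=\int_0^z(f_i(y)-a_i)I_{|y|\le\delta}\,dy,\qquad H(\theta)=n^{-1/2}\Big\{\sigma(g-\Lambda\theta)-\sum_iX_iq_i(X_i^T\theta)\Big\}.$$

For $|\theta|\le\delta/M$ we have $G(\theta)=nD\theta-\sqrt nH(\theta)-\sum_iX_i\xi_i(\theta)$. Average this identity over $\mu$. By Lemma 2.2(b), up to a negligible error,

$$\sqrt n\,D\langle\theta\rangle=W+n^{-1/2}\Gamma+U,\tag{2.1}$$

where, with $A_i=\langle\xi_i\rangle^i$,

$$W=n^{-1/2}\sum_iX_iA_i,\qquad\Gamma=\langle G\rangle+\sum_iX_i(\langle\xi_i\rangle-A_i),\qquad U=\langle H\rangle .$$

We treat the three terms in turn. The variance reduction comes from $W$. The term $\Gamma$ contributes only to the bias when $\sigma>0$, and $U$ carries the shape of the true density.

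**Lemma 2.4.** *$EW=0$ and $EWW^T=D\big(V-\sqrt{\sigma/n}\,J\big)D+o(r)$.*

*Proof.* The measure $\mu^i$ does not involve $Z_i$. Hence $A_i$ has conditional mean zero given the other observations, and $EW=0$.

Let $\theta,\theta'$ be independent draws from $\mu^i$, and put $\bar F_i=\langle F_i(X_i^T\theta)\rangle^i$. The covariance of $I_{Z_i<y}$ and $I_{Z_i<y'}$ is $F_i(y\wedge y')-F_i(y)F_i(y')$. Consequently

$$E(A_i^2\mid Z_k,\ k\ne i)=\bar F_i(1-\bar F_i)-\tfrac12\big\langle|F_i(X_i^T\theta)-F_i(X_i^T\theta')|\big\rangle^i .\tag{2.2}$$

On $B$ we have $F_i(X_i^T\theta)-\tau-a_iX_i^T\theta\lesssim r^2$. Lemma 2.2(d) gives $E\langle\theta\rangle^i=o(r)$, so

$$E\bar F_i(1-\bar F_i)=\tau(1-\tau)+o(r).$$

The same lemma lets us replace $\mu^i$ by $\nu$ in the linearized last term of (2.2). Under $\nu$, the variable $X_i^T(\theta-\theta')$ is $N(0,2\sigma u_i/n)$. Thus

$$EA_i^2=\tau(1-\tau)-a_i\sqrt{\frac{\sigma u_i}{\pi n}}+o(r).\tag{2.3}$$

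Now let $i\ne j$ and $A_i^j=\langle\xi_i\rangle^{ij}$. Each of $A_i^jA_j$, $A_iA_j^i$ and $A_i^jA_j^i$ has mean zero, as one sees by integrating first over $Z_j$ or $Z_i$. Therefore

$$EA_iA_j=E(A_i-A_i^j)(A_j-A_j^i).$$

Outside an event of negligible probability,

$$\operatorname{osc}\xi_i\le I_{|Z_i-X_i^T\theta_*|\le M\ell^3h}+C\ell^3h,\tag{2.4}$$

and $\bar\theta=\langle\theta\rangle^{ij}$ lies within $2\ell^3h$ of $\theta_*$. Let $\chi_i$ be the indicator of the event

$$\{|Z_i-X_i^T\bar\theta|\le3M\ell^3h,\ |\bar\theta|\le\delta/(2M)\}.$$

Lemma 2.3(a) gives $A_i-A_i^j\lesssim(\chi_i+h)/(nh)$, and likewise with $i$ and $j$ interchanged. Given the remaining $n-2$ observations, $\chi_i$ and $\chi_j$ are independent, with means $O(\ell^3h)$. Hence $|EA_iA_j|\le\ell^C/n^2$.

The off-diagonal terms therefore contribute $O(\ell^C/n)=o(r)$ to $EWW^T$. Summing (2.3) completes the proof. □

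The proofs of the next two lemmas are in the appendix.

**Lemma 2.5.** *$\Gamma\lesssim1$ and $W-T\lesssim\sqrt r$. If $\sigma>0$, then*

$$\Gamma-(\tfrac12-\tau)\operatorname{av}a_iu_iX_i\lesssim n^{-c}.$$

**Lemma 2.6.** *We have $E|U-EU|^2\le\ell^Cr^2$, and*

$$\sqrt n\,EU=\sigma g-\tfrac12\operatorname{av}d_i(v_i+\sigma u_i)X_i+o(1+\sigma),\qquad EUT^T=n^{-1/2}DK_\sigma VD+o(r).$$

These estimates give the main result.

**Theorem 2.1.** *Assume (A.1)–(A.4). Uniformly over $\sigma\in\mathcal S_n$, the posterior mean based on (1.1) satisfies*

$$n\operatorname{Cov}(\tilde\beta_\sigma)=V+\frac{K_\sigma V+VK_\sigma^T-\sqrt\sigma\,J}{\sqrt n}+o\Big(\sqrt{\frac{1+\sigma}n}\Big),\tag{2.5}$$

$$n(E\tilde\beta_\sigma-\beta_0)=\sigma b+b_0+o(1+\sigma).\tag{2.6}$$

*Consequently $R_n(\sigma)$ equals the right side of (2.5) plus $(\sigma^2/n)\{bb^T+o(1)\}$.*

*Proof.* Take covariances in (2.1). By Lemmas 2.5 and 2.6, the covariance of $n^{-1/2}\Gamma+U$ is $O(\ell^Cr^2)$. In its cross-covariance with $W$, we can replace $W$ by $T$ at a cost of $O(\ell^Cr^{3/2})$. Both errors are $o(r)$. Lemmas 2.4 and 2.6 then give, for all $\sigma\in\mathcal S_n\cup\{0\}$,

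$$n\operatorname{Cov}\langle\theta\rangle=V+\frac{K_\sigma V+VK_\sigma^T-\sqrt\sigma J+D^{-1}E(\Gamma T^T+T\Gamma^T)D^{-1}}{\sqrt n}+o(r).\tag{2.7}$$

If $\sigma>0$, Lemma 2.5 and $ET=0$ imply $E\Gamma T^T=o(1)$. This proves (2.5). Taking means in (2.1) and using Lemmas 2.4–2.6 proves (2.6). The last assertion follows because $(1+\sigma)/n=o(r)$. □

## 3. Examples

Assume (A.1)–(A.4) throughout this section. Fix a nonzero positive semidefinite matrix $Q$ and measure risk by $\operatorname{tr}QR_n(\sigma)$. This includes the mean squared error of any single coefficient.

Let $\sigma_n^*$ be any minimizer of this risk over $\mathcal S_n$. A minimizer exists for large $n$, because the bound in the proof of Lemma 2.1 makes the risk continuous in $\sigma$.

### 3.1 Example 1: Location models

Let the errors be i.i.d., so that $(a_i,d_i,\kappa_i)=(a,d,\kappa)$. Then $\sigma_c=\tau(1-\tau)/a$ and $\gamma=\tau(1-\tau)\kappa/a^2$.

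**Proposition 3.1.** *For i.i.d. errors, (1.2) holds uniformly over $\mathcal S_n$. Moreover:*

*(i) If $\gamma>1/\sqrt2$, then $\sigma_n^*\to\sigma_c/(2\gamma^2-1)$.*

*(ii) If $\gamma\le1/\sqrt2$, then $\sigma_n^*\to\infty$.*

*(iii) Suppose $\gamma<1/\sqrt2$ and $\liminf b^TQb>0$. Put $\alpha_n=(1-\sqrt2\gamma)\operatorname{tr}QJ$ and $y_n=\{\alpha_n/(4b^TQb)\}^{1/3}$. Then*

$$\sigma_n^*\sim y_n^2\,n^{1/3},\qquad\operatorname{tr}Q\{V-R_n(\sigma_n^*)\}\sim\tfrac34\alpha_ny_n\,n^{-1/3}.$$

*Proof.* Here $D=aS$, $V=\sigma_cD^{-1}$ and $v_i=\sigma_cu_i$. With $s=\sigma/\sigma_c$, substitution gives

$$K_\sigma V+VK_\sigma^T-\sqrt\sigma J=\sqrt{\sigma_c}\,\varphi_\gamma(s)J.$$

Theorem 2.1 now yields (1.2).

(i) The function $\varphi_\gamma$ has the unique minimizer $1/(2\gamma^2-1)$, and $\varphi_\gamma(s)\ge(\sqrt2\gamma-1)\sqrt{1+s}$. Dropping the squared bias and using (2.5), we get

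$$\sqrt n\operatorname{tr}Q\{R_n(\sigma)-V\}\ge\sqrt{\sigma_c}\,(\operatorname{tr}QJ)\,\varphi_\gamma(s)\{1+o(1)\}$$

uniformly over $\mathcal S_n$. For bounded $s$, (1.2) gives asymptotic equality. This proves (i).

(ii) Now $\varphi_\gamma$ is strictly decreasing. For any $s_0$, (1.2) shows that $s=s_0+1$ is eventually better than every $s\le s_0$.

(iii) We have $\varphi_\gamma(s)=-(1-\sqrt2\gamma)\sqrt s+O(1)$. For $\sigma=y^2n^{1/3}$, (1.2) becomes

$$n^{1/3}\operatorname{tr}Q\{R_n(\sigma)-V\}=-\alpha_ny+(b^TQb)y^4+o(1+y^4).$$

The numbers $\alpha_n$ and $b^TQb$ stay away from zero and infinity, and the polynomial has its unique minimum at $y_n$. □

The limit in (i) and the threshold $1/\sqrt2$ do not depend on the design, the prior or $Q$.

The bias condition in (iii) holds, for example, with a flat prior, an intercept, a positive definite $Q$ and $d\neq0$. In that case $(\operatorname{av}X_i)^Tb=-pd/(2a^2)$.

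### 3.2 Example 2: Log-concave errors

I.i.d. errors with a log-concave density automatically satisfy (A.2) and (A.3). Within this class, a single scale is asymptotically best for both calibration and estimation only when the likelihood is correct.

**Proposition 3.2.** *For i.i.d. errors with a log-concave density, $0\le\gamma\le1$. Equality $\gamma=1$ holds exactly for the ALD in (1.1) with scale $\sigma_c$. Hence $\sigma_n^*\to\sigma_c$ for ALD errors. For every other log-concave density, $\sigma_n^*$ tends to a limit in $(\sigma_c,\infty]$.*

*Proof.* Log-concavity gives $\kappa\ge0$, and also $f(z)\le a\exp\{zf'(0+)/a\}$ for $z>0$. Integrating over $(0,\infty)$ shows that $-f'(0+)\le a^2/(1-\tau)$, with equality exactly when $f$ is exponential on that half-line. In the same way, $f'(0-)\le a^2/\tau$. Add the two inequalities and apply Proposition 3.1. □

The ALD case provides a check on the constants. With a flat prior and $\sigma=\sigma_c$, the posterior mean is the estimator of Pitman (1939). It is exactly unbiased and has minimum risk among equivariant estimators. In agreement with this, $\varphi_1$ is minimized at $s=1$. Also $d=a^2(\frac12-\tau)/\{\tau(1-\tau)\}$, which makes $\sigma_cb+b_0=0$ in (2.6).

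### 3.3 Example 3: Scale models

Let $Z_i=s_ie_i$, where the constants $s_i>0$ stay away from zero and infinity. Suppose the $e_i$ are i.i.d. with some fractional moment, and that their density is positive and differentiable at their $\tau$th quantile, zero. Then (A.2) and (A.3) hold with $\kappa_i=0$. This covers heteroscedastic normal and gamma models.

**Proposition 3.3.** *Suppose $\kappa_i=0$ for all $i$; the errors need not be identically distributed. For fixed $0<\sigma<\sigma'$, the matrix $R_n(\sigma)-R_n(\sigma')$ is positive definite for all large $n$. If $\liminf b^TQb>0$, the conclusions of Proposition 3.1(iii) hold with $\alpha_n=\operatorname{tr}QJ$.*

*Proof.* Since $K_\sigma=0$, Theorem 2.1 gives

$$R_n(\sigma)-R_n(\sigma')=n^{-1/2}\{(\sqrt{\sigma'}-\sqrt\sigma)J+o(1)\}.$$

It also gives the expansion in $y$ used to prove Proposition 3.1(iii). □

## 4. Extending the result to the regression quantile

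Let $R_n(0)$ be $n$ times the mean squared error matrix of the regression quantile, with ties broken lexicographically. Equation (2.7) already covers $\sigma=0$. What is missing is control of $E\Gamma T^T$, since $\Gamma$ need no longer be close to a constant. When the $a_i$ are equal, we obtain it by comparing the true model with an ALD model.

**Theorem 4.1.** *Under (A.1)–(A.3), $R_n(0)=V+O(\ell^Cn^{-1/2})$ for some $C$. If in addition all the $a_i$ are equal, then*

$$R_n(0)=V+n^{-1/2}(K_0V+VK_0^T)+o(n^{-1/2}).$$

*In particular, for i.i.d. errors (1.2) also holds at $\sigma=0$.*

*Proof.* By (2.1) and Lemmas 2.4–2.6, the bias is $O(\ell^C/n)$. The first assertion then follows from (2.7) and $\Gamma\lesssim1$. For the second, let $a_i=a$. We must show that $E\Gamma T^T\to0$.

Write $\hat\theta=\langle\theta\rangle$ and $\hat\theta^i=\langle\theta\rangle^i$. From the definitions,

$$\Gamma=\sum_iX_i\big\{F_i(X_i^T\hat\theta)-F_i(X_i^T\hat\theta^i)-\psi_i(\hat\theta^i)\big\}.$$

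Lemma 2.2(b) gives $\hat\theta\lesssim r$ and $\hat\theta-\hat\theta^i\lesssim1/n$. Therefore $\Gamma-\Gamma^\circ\lesssim r$, where

$$\Gamma^\circ=\sum_iX_i\big\{aX_i^T(\hat\theta-\hat\theta^i)-\psi_i(\hat\theta^i)\big\}.$$

The statistic $\Gamma^\circ$ is unchanged when every $Z_i$ is replaced by $Z_i+X_i^Tt$.

Let $E^\dagger$ refer to i.i.d. ALD errors with scale $\sigma^\dagger=\tau(1-\tau)/a$. These errors satisfy (A.2) and (A.3). By the invariance just noted,

$$E^\dagger\big[\Gamma^\circ e^{-\Phi(t)/\sigma^\dagger}\big]=E^\dagger\Gamma^\circ\qquad\text{for all }t .$$

Since $|\Phi(t)|\le nM|t|$, we may differentiate under the expectation at $t=0$. This gives $E^\dagger\Gamma^\circ T^T=0$.

It remains to transfer this identity to the true distribution. Clip each $Z_i$ to $[-w,w]$, where $w=\ell^4n^{-1/2}$. Clipping changes neither $T$ nor the functions $\Phi,\Phi^i$ on the ball $|\theta|\le w/M$.

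Under either distribution, outside an event of negligible probability, all minimizers of these functions lie in the interior of that ball. By convexity, clipping then leaves the sets of minimizers unchanged. It also leaves the values $\psi_i(\hat\theta^i)$ unchanged. So, outside negligible events, $\Gamma^\circ T^T$ is the same function of the clipped sample under both distributions, and is bounded by $\ell^C$.

The two laws of a clipped observation have densities that are bounded below and differ by $O(w)$ on $(-w,w)$. Their atoms at $\pm w$ are bounded below and differ by $O(w^2)$. Their squared Hellinger distance is therefore $O(w^3)$. Hence the two clipped samples are at total variation distance $O(\sqrt{nw^3})=O(\ell^6n^{-1/4})$. We conclude that $E\Gamma^\circ T^T=O(\ell^Cn^{-1/4})$. □

We can now compare the two procedures.

**Proposition 4.1.** *Assume (A.1)–(A.4).*

*(i) Let the errors be i.i.d. and fix $\sigma>0$. If $\gamma\le1/\sqrt2$, then $R_n(0)-R_n(\sigma)$ is positive definite for all large $n$. If $\gamma>1/\sqrt2$, the same holds when*

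$$\frac{\sigma}{\sigma_c}<\frac{8\gamma^2}{(2\gamma^2-1)^2},$$

*and the matrix is eventually negative definite under the opposite strict inequality.*

*(ii) For i.i.d. log-concave errors and any fixed $0<\sigma<8\sigma_c$, the matrix $R_n(0)-R_n(\sigma)$ is positive definite for all large $n$. The constant 8 cannot be increased.*

*(iii) Let $\kappa_i=0$ for all $i$, with heteroscedasticity allowed. If $\sigma_n=o(n^{1/3})$ and $\sigma_n\ge n^{c}$ for some $c>0$, then*

$$R_n(0)-R_n(\sigma_n)=\sqrt{\sigma_n/n}\,\{J+o(1)\}.$$

*Proof.* (i) With $s=\sigma/\sigma_c$, the difference is

$$\sqrt{\sigma_c/n}\,\{\varphi_\gamma(0)-\varphi_\gamma(s)\}J+o(n^{-1/2}).$$

The expression in braces has the sign of $1+\sqrt{1+s}-\gamma\sqrt{2s}$. Solving for $s$ gives the stated conditions.

(ii) The bound in (i) decreases on $(1/\sqrt2,1]$ and equals 8 at $\gamma=1$. Apply Proposition 3.2.

(iii) Combine Theorem 2.1 with the first assertion of Theorem 4.1. □

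## 5. Numerical illustration

The following values are evaluations of the leading terms above, not simulation results. Take $X_i=1$, i.i.d. errors and a flat prior. For fixed $\sigma\ge0$, (1.2) reads

$$\frac{R_n(\sigma)}V=1+\frac{\varphi_\gamma(\sigma/\sigma_c)}{\sqrt{\pi n\tau(1-\tau)}}+o(n^{-1/2}).$$

For Laplace errors and $\tau=1/2$, the correction is $1.596/\sqrt n$ for the sample median and $1.128/\sqrt n$ for the posterior mean at $\sigma_c$.

For standard normal errors and $\tau=0.75$, we obtain the following reductions in mean squared error relative to the sample quantile.

| Scale | Leading relative reduction | Value at $n=1000$ |
|---|---|---|
| $\sigma_c=0.59$ | $1.30\,n^{-1/2}$ | 4.1% |
| $\sigma=1$ | $1.70\,n^{-1/2}$ | 5.4% |
| $\sigma_n^*\approx0.79\,n^{1/3}$ | $1.13\,n^{-1/3}$ | 11.3% |

## 6. Conclusion

The scale of the working likelihood acts as a smoothing parameter for the posterior mean. Raising it lowers the variance through the term $-\sqrt{\sigma/n}\,J$. It also adds bias and, if the true density has a peaked corner at the quantile, a variance penalty. For i.i.d. errors the gain and the penalty balance at large scales exactly when $\gamma=1/\sqrt2$.

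Our optimality statements compare posterior means with non-random scales in $\mathcal S_n$. They do not compare all estimators, and higher-order kernels can gain more when the density is very smooth. They also concern point estimation only. At a scale of order $n^{1/3}$, the posterior is wider than the sampling distribution by a factor of order $n^{1/6}$.

We have not treated a prior on $\sigma$. Nor have we determined the $n^{-1/2}$ term of $R_n(0)$ when the $a_i$ are unequal.

## APPENDIX

**Proof of Lemma 2.1.** We use a standard consequence of log-concavity. Let $\sigma>0$ and fix any point $t$. Convexity gives

$$\tfrac12\{\Phi^{\mathcal I}(\theta)-\Phi^{\mathcal I}(t)\}\ge\Phi^{\mathcal I}\big(\tfrac12(\theta+t)\big)-\Phi^{\mathcal I}(t).$$

By a change of variables, $\big\langle\exp[\{\Phi^{\mathcal I}-\Phi^{\mathcal I}(t)\}/(2\sigma)]\big\rangle^{\mathcal I}\le2^p$. Hence

$$\mu^{\mathcal I}\{\Phi^{\mathcal I}-\Phi^{\mathcal I}(t)\ge\sigma y\}\le2^pe^{-y/2}.\tag{P.1}$$

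Choose an integer $k>q/\epsilon$ and let $Z^*$ be the $k$th largest of the $|Z_i|$. By (A.3), $P(Z^*>z)\le(Cnz^{-\epsilon})^k$. Therefore $E(Z^*)^q\le n^C$.

The difference $\rho_\tau(Z_i-y)-\rho_\tau(Z_i)$ is at least $-|y|$, and also at least $c|y|-2|Z_i|$. Use the first bound for the $k-1$ largest errors and the second for the rest. Assumption (A.1) gives $\sum_i|X_i^T\theta|\ge cn|\theta|$, and the prior term in $\Phi^{\mathcal I}$ is at least $-C\sigma$. So, for large $n$,

$$\Phi^{\mathcal I}(\theta)\ge cn|\theta|-Cn(1+Z^*).$$

In particular the posteriors are proper. Since $\Phi^{\mathcal I}(0)=0$, every minimizer has norm at most $C(1+Z^*)$. For $\sigma>0$, (P.1) with $t=0$ gives $\langle|\theta|^q\rangle^{\mathcal I}\le C(1+Z^*)^q$. □

**Proof of Lemma 2.2.** Take $\delta_0>0$ small. We claim that, outside an event of negligible probability, $|T|\le\ell$ and the following hold simultaneously for $|\theta|,|\theta'|\le\delta_0$ and $0\le t\le\delta_0$:

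$$\#\{i:|Z_i-X_i^T\theta|\le t\}\le C(nt+\ell^2),\tag{P.2}$$

$$\Big|\sum_iX_i\{\xi_i(\theta)-\xi_i(\theta')\}\Big|\le C\big(\ell\sqrt{n|\theta-\theta'|}+\ell^2\big).\tag{P.3}$$

For fixed arguments, the summands are independent and bounded. The count in (P.2) has mean $O(nt)$, and the sum in (P.3) has variance $O(n|\theta-\theta'|)$. Bernstein's inequality bounds each failure probability, and that of $|T|\le\ell$, by $Ce^{-c\ell^2}$.

Take a union bound over grids of mesh $1/n$. Enlarging $t$ by $C/n$ extends (P.2) to all arguments. Then (P.2) with $t=C/n$ shows that rounding the arguments changes the sum in (P.3) by $O(\ell^2)$. This proves the claim, and we work on this event from now on.

By (P.3), (A.2) and $|G^{\mathcal I}-G|\le2M$,

$$G^{\mathcal I}(\theta)-G(\theta')=nD(\theta-\theta')+O\Big((n|\theta|+n|\theta'|+\sigma)|\theta-\theta'|+\ell\sqrt{n|\theta-\theta'|}+\ell^2\Big).\tag{P.4}$$

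Also $G(0)=-\sqrt nT-\sigma g=O(\ell nr)$. It follows that $\theta^TG(\theta)>0$ on the sphere $|\theta|=\ell^2r$, so $|\theta_*|\le\ell^2r$.

Zero is a subgradient of $\Phi$ at $\theta_*$, and by (P.2) only $O(\ell^2)$ residuals vanish there. Thus $G(\theta_*)=O(\ell^2)$. Apply (P.4) with $(\theta,\theta')=(\theta_*,0)$ to get

$$\theta_*-n^{-1/2}D^{-1}T\lesssim r^2+\sqrt{r/n}\le2r^{3/2}.$$

This is (a).

Next integrate (P.4), with $\theta'=\theta_*$, along segments starting at $\theta_*$. For $\theta\in B$ we obtain

$$\Phi^{\mathcal I}(\theta)-\Phi^{\mathcal I}(\theta_*)=\frac n2(\theta-\theta_*)^TD(\theta-\theta_*)+O\Big(n\ell^6h^2\big\{\ell^3r+(\ell nh)^{-1/2}\big\}\Big).\tag{P.5}$$

The expression in braces tends to zero. By convexity, for every $k\ge1$ the left side is at least $ckn\ell^6h^2$ whenever $|\theta-\theta_*|\ge k\ell^3h$. So all minimizers lie in $B$. If $\sigma>0$, then $nh^2=\sigma$, and (P.1) gives

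$$\mu^{\mathcal I}\{|\theta-\theta_*|\ge k\ell^3h\}\le2^pe^{-ck\ell^6}.$$

Together with the normal tail bound for $\nu$, this proves (b).

If $\sigma>0$, the remainder in (P.5), divided by $\sigma$, is $O(n^{-c})$. Together with (b), this proves (c).

For (d) with $\sigma>0$, use a maximal coupling of $\mu^{\mathcal I}$ and $\nu$. The two draws differ with probability $\lesssim n^{-c}$, the diameter of $B$ is at most $2\ell^3r$, and the contribution of $B^c$ is negligible. For $\sigma=0$, both measures are point masses in $B$, whose diameter is $2\ell^3/n$. This proves the first assertion.

By (a), a draw from $\nu$ differs by $\lesssim r^{3/2}$ from

$$n^{-1/2}\big(D^{-1}T+\sqrt\sigma D^{-1/2}N\big),$$

where $N$ is an independent standard normal vector. The vector $T$ has bounded moments of every order. By the central limit theorem, its distance from $N(0,\tau(1-\tau)S)$ tends to zero in every Wasserstein metric of finite order. The second assertion follows. □

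**Proof of Lemma 2.3.** If $\sigma=0$, both measures are point masses in $B$ and $nh=1$, so (a) is immediate.

Let $\sigma>0$. By Lemma 2.2(b), we may condition all the measures on $B$ at negligible cost. Deleting observation $j$ multiplies the unnormalized posterior density by $e^{\lambda}$, where

$$\lambda(\theta)=\sigma^{-1}\{\rho_\tau(Z_j-X_j^T\theta)-\rho_\tau(Z_j)\},\qquad\operatorname{osc}\lambda\le\frac{2M\ell^3}{nh}=O(n^{-c}).$$

Centering $\lambda$ and expanding the exponential gives

$$\langle\phi\rangle^{\mathcal I\cup\{j\}}-\langle\phi\rangle^{\mathcal I}=\operatorname{Cov}_{\mu^{\mathcal I}}(\phi,\lambda)+O\big(\operatorname{osc}\phi\,(\operatorname{osc}\lambda)^2\big).$$

This proves (a). Replacing $\mu$ by $\nu$ in the covariance costs $O(\|\mu-\nu\|_{TV}\operatorname{osc}\phi\operatorname{osc}\lambda)$. Lemma 2.2(c) now gives (b). □

**Proof of Lemma 2.5.** If $\sigma>0$, then $\langle G\rangle=0$, because $-\sigma^{-1}Ge^{-\Phi/\sigma}$ is the gradient of an exponentially decaying, locally Lipschitz function. If $\sigma=0$, then $\langle G\rangle=G(\theta_*)\lesssim1$, as shown above.

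By (2.4) and (P.2), $\sum_i\operatorname{osc}\xi_i\lesssim nh$. Lemma 2.3(a) therefore gives $\sum_i|\langle\xi_i\rangle-A_i|\lesssim1$, and hence $\Gamma\lesssim1$. Since $\xi_i(0)=\psi_i(0)$, the same bound and (P.3) give

$$\sqrt n(W-T)\lesssim1+\sqrt{nr}.$$

Thus $W-T\lesssim\sqrt r$.

Now let $\sigma>0$. Put $\nu_t=N(t,\sigma D^{-1}/n)$ and

$$\Gamma_i(t)=-\sigma^{-1}\operatorname{Cov}_{\nu_t}\big(\xi_i(\theta),\rho_\tau(Z_i-X_i^T\theta)\big).$$

Lemma 2.3(b) gives $\Gamma-\sum_iX_i\Gamma_i(\theta_*)\lesssim n^{-c}$.

For fixed $|t|\le\ell^2r$, the variables $\Gamma_i(t)$ are independent. We have $\operatorname{Var}_{\nu_t}\rho_\tau(Z_i-X_i^T\theta)\le Ch^2$, $|\xi_i|\le1$ and $E\operatorname{Var}_{\nu_t}\xi_i\le Ch$. Consequently

$$|\Gamma_i(t)|\le\frac C{nh},\qquad\sum_iE\Gamma_i(t)^2\le\frac C{nh}.$$

Write the covariance as half the mean product of increments between two independent draws $\theta,\theta'$ from $\nu_t$. This product is bounded by $C|\theta-\theta'|$. Differentiating the normal densities in $t$ then shows that $\Gamma_i$ is Lipschitz with constant $C/\sigma\le Cn$. Bernstein's inequality on a grid of mesh $n^{-3}$ gives

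$$\sup_{|t|\le\ell^2r}\Big|\sum_iX_i\{\Gamma_i(t)-E\Gamma_i(t)\}\Big|\lesssim(nh)^{-1/2}\le n^{-\eta/4}.$$

It remains to compute the mean. Let $y=X_i^T\theta$ and $y'=X_i^T\theta'$ lie in $[-\delta,\delta]$, with $y'<y$. Since

$$\rho_\tau(Z_i-y)-\rho_\tau(Z_i-y')=\int_{y'}^y(I_{Z_i<z}-\tau)\,dz,$$

the expectation over $Z_i$ of the product of increments is

$$-\int_{y'}^y\big[F_i(z)-F_i(y')-\{F_i(y)-F_i(y')\}F_i(z)\big]dz=-(y-y')^2\big\{a_i(\tfrac12-\tau)+O(|y|+|y'|)\big\}.$$

The right side is symmetric in $y,y'$, and values outside $[-\delta,\delta]$ contribute negligibly. Under $\nu_t\times\nu_t$, the mean of $(y-y')^2$ is $2\sigma u_i/n$. Therefore

$$E\Gamma_i(t)=n^{-1}\big\{(\tfrac12-\tau)a_iu_i+O(\ell^2r)\big\}$$

uniformly in $|t|\le\ell^2r$. Summing over $i$ completes the proof. □

**Proof of Lemma 2.6.** Since $|q_i'(z)|\le C|z|$, we have $|\nabla H(\theta)|\le C\sqrt n(|\theta|+\sigma/n)$ almost everywhere. Thus $\operatorname{osc}H\lesssim\sqrt n\,rh$. With $U^j=\langle H\rangle^j$, Lemma 2.3(a) gives

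$$U-U^j\lesssim r/\sqrt n .\tag{P.6}$$

The variable $U^j$ does not involve $Z_j$. The inequality of Efron and Stein (1981) therefore yields

$$E|U-EU|^2\le\sum_jE|U-U^j|^2\le\ell^Cr^2.$$

By (A.2),

$$q_i'(z)=d_iz-\tfrac12\kappa_i|z|+o(|z|),\qquad q_i(z)=\tfrac12d_iz^2-\tfrac14\kappa_iz|z|+o(z^2).$$

The two remainders are bounded on the whole line by $C|z|$ and $Cz^2$. Lemma 2.2(d) implies uniform integrability of $|\theta/r|^2$. It lets us discard these remainders and evaluate the leading terms at $X_i^T\theta^\circ\sim N(0,(v_i+\sigma u_i)/n)$. Hence

$$E\langle q_i(X_i^T\theta)\rangle=\frac{d_i(v_i+\sigma u_i)}{2n}+o(r^2).$$

Together with $E\langle\theta\rangle=o(1)$, this proves the formula for $EU$. The same calculation for $q_i'$ gives

$$E\nabla H(\theta^\circ)=DK_\sigma+o(\sqrt n\,r)\tag{P.7}$$

and, when $\sigma>0$,

$$E\int\nabla H\,d\nu=DK_\sigma+o(\sqrt n\,r).\tag{P.8}$$

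We turn to $EUT^T$, first for $\sigma>0$. Since $U^j$ and $\psi_j(0)$ are independent,

$$EUT^T=n^{-1/2}\sum_jE\big[(U-U^j)\psi_j(0)\big]X_j^T .$$

If $|Z_j|>\ell^4r$, then on $B$ we have $\rho_\tau(Z_j-X_j^T\theta)=\rho_\tau(Z_j)-\psi_j(0)X_j^T\theta$. In that case Lemma 2.3(b) and normal integration by parts give

$$U-U^j-\frac{\psi_j(0)}n\Big(\int\nabla H\,d\nu\Big)D^{-1}X_j\lesssim n^{-c}\frac r{\sqrt n}.$$

The event $|Z_j|\le\ell^4r$ has probability $O(\ell^4r)$. On it, the left side is still $\lesssim r/\sqrt n$, by (P.6) and $\int\nabla H\,d\nu\lesssim\sqrt n\,r$. Summing over $j$, we obtain

$$EUT^T=n^{-1/2}E\Big[\Big(\int\nabla H\,d\nu\Big)D^{-1}\operatorname{av}\psi_i(0)^2X_iX_i^T\Big]+o(r).$$

The last average differs from $\tau(1-\tau)S=DVD$ by $\lesssim n^{-1/2}$. The required formula now follows from (P.8).

Finally let $\sigma=0$, so that $r=n^{-1/2}$. Lemma 2.2(a) gives $U-H(n^{-1/2}D^{-1}T)\lesssim r^{3/2}$. The function $t\mapsto H(n^{-1/2}D^{-1}t)/r$ vanishes at zero and has gradient bounded by $C|t|$. By the Wasserstein convergence noted in the proof of Lemma 2.2, we may therefore replace $T$ by a $N(0,DVD)$ vector at a cost of $o(r)$. Normal integration by parts gives

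$$EUT^T=n^{-1/2}\{E\nabla H(\theta^\circ)\}VD+o(r),$$

and (P.7) completes the proof. □

## REFERENCES

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics* **115**, 293–346.

Chu, J. T. and Hotelling, H. (1955). The moments of the sample median. *Annals of Mathematical Statistics* **26**, 593–606.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics* **9**, 586–596.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *The Annals of Statistics* **12**, 261–268.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business and Economic Statistics* **39**, 338–357.

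Franguridi, G., Gafarov, B. and Wüthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

Jun, S. J., Pinkse, J. and Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference. *Journal of Econometrics* **187**, 201–216.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* **33**, 105–157.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

*Learning rate selection for generalized Bayesian posteriors by covariance matching* (2026). arXiv:2612.21191.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391–421.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *The Annals of Statistics* **40**, 1714–1736.

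Sheather, S. J. and Marron, J. S. (1990). Kernel quantile estimators. *Journal of the American Statistical Association* **85**, 410–416.

Sriram, K. (2015). A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Statistics and Probability Letters* **107**, 18–26.

Sriram, K., Ramamoorthi, R. V. and Ghosh, P. (2011). Posterior consistency of Bayesian quantile regression under a mis-specified likelihood based on asymmetric Laplace density. Working paper. A revised version appeared in *Bayesian Analysis* **8** (2013), 479–504.

Sugiura, N. and Naing, M. T. (1989). Improved estimators for the location of double exponential distribution. *Communications in Statistics: Theory and Methods* **18**, 541–554.

Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review* **84**, 327–344.

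Yu, K. and Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics and Probability Letters* **54**, 437–447.
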